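# The Limit of ABOD: A Tight Worst-Case Threshold for Triple-Based Outlier Factors in High-Dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angle-based outlier detection (ABOD) and its L1-depth variant were designed to resist the curse of dimensionality. They score a point from the triangles that it forms with other points. We ask how well any such score can do in the worst case. We assume that the inliers in $\mathbb{R}^d$ have variance at most $\sigma^2$ in every direction, and that a small fixed fraction of outliers lie at least $\Delta\sigma$ from the inlier mean along one unknown direction.

L1-depth and the variance of angles can reverse the correct ranking completely at $\Delta=\sqrt d/2$. Our main result covers every deterministic factor that treats points symmetrically and aggregates over $k$-tuples of points, in any number of rounds. For fixed $k\ge2$, we construct binary data sets with $\Delta=\Omega(d^{1/(2k)})$ on which every such factor gives all points the same score.

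We also give a trimming algorithm in this class, using $O(\log d)$ rounds, that reaches AUC $0.9$ at $\Delta=O(d^{1/(2k)})$. The threshold is therefore $\Theta(d^{1/4})$ for pair-based factors and $\Theta(d^{1/6})$ for triple-based factors, which include the ABOD measures.

## 1 Introduction

An outlier factor gives each point of a data set a score, in the hope that anomalous points come first in the resulting ranking. Proximity-based factors such as kNN [20], kNNW [4] and LOF [6] compute this score from distances, which are known to concentrate in high dimensions.

Kriegel et al. [13] proposed to examine instead the angles between a point and all pairs of other points. Their factor ABOF and its unweighted form, the variance of angles (VOA) [17], take cubic time when computed directly. Pham [16] related these factors to L1-depth (L1D) [22], which takes quadratic time, and introduced the sampling estimator SamDepth. In the experiments of [16], L1D has the best average accuracy among the factors compared. This success raises two questions.

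- How far from the inliers can outliers be and still escape L1D?
- Could a better function of the same triangles remove the dependence on the dimension?

Earlier negative results concern particular methods. Angiulli [3] proved that kNN and LOF scores concentrate. Lai et al. [14] showed that outliers can move the geometric median by an amount of order $\sqrt d$. Dong et al. [10] explained why outliers may be invisible individually, and found experimentally that spectral scores beat neighborhood scores on such data. Spectral filters estimate the inlier mean with an error independent of $d$ [8,10]. The scale $d^{1/4}$ is familiar from distance-based clustering of Gaussian mixtures [7].

The closest results about whole classes of scores come from molecular modeling. Pozdnyakov et al. [19] found different configurations with the same histogram of triangles, and further incompleteness results hold for message passing [12,18]. These examples show that information is lost, but they do not measure how far away an indistinguishable outlier can be. To our knowledge, no bound on this distance was known for triple-based factors as a class.

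In this work we determine the distance up to constant factors. We say that a factor has *order* $k$ if it is computed deterministically and symmetrically from $k$-tuples of points (Definition 2). Suppose that the inliers have standard deviation at most $\sigma$ in every direction, and that a fraction $\eta$ of the points are outliers. The critical separation, in units of $\sigma$, is

$$\Delta_k=\frac{(\eta d)^{1/(2k)}}{\sqrt\eta}.$$

For $\eta=1/(2^r+1)$ with $r\ge1$ an integer, and $\eta d\ge\max\{4^k,1/\eta\}$, we construct a data set with separation $\Delta_k/(14k)$ on which every factor of order $k$ is constant (Theorem 4). For $\eta\le1/(20k)$, one factor of order $k$ has AUC at least $0.9$ whenever the separation is at least $220k\Delta_k$ (Theorem 8).

L1D is far from this limit: with up to 20% outliers, it can have AUC $0$ at separation $\sqrt d/2$ (Proposition 3). So for a small fixed $\eta$, triple-based factors can lower the exponent of $d$ from at least $1/2$ to $1/6$, and no further. All our results are worst-case statements, and we report no experiments.

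## 2 Notation and Background

Let $\mathbb S\subset\mathbb R^d$ be a set of $n$ distinct points, and let $\mu_T$ be the mean of a nonempty subset $T$. We write $\Theta_{apb}$ for the angle between $p-a$ and $p-b$. The factors $MOA1(p)$, $MOA2(p)$ and $VOA(p)$ are the mean, second moment and variance of $\Theta_{apb}$ over ordered pairs of different points $a,b\ne p$. By [16, Lemma 3],

$$(1-L1D(p))^2=\frac1{n-1}+\frac1{(n-1)^2}\sum_{a,b}\cos\Theta_{apb}.\tag{1}$$

Small scores indicate outliers. The AUC is the probability that a random outlier has a smaller score than a random inlier, with ties counted as $1/2$.

Our inliers satisfy the bounded covariance assumption of robust statistics, as in [10].

**Definition 1.** *A set $\mathbb S$, partitioned into inliers $I$ and outliers $O$, is an $(\eta,\Delta)$-instance if $|O|=\eta n>0$ and there are $\sigma>0$ and a unit vector $v$ such that*

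$$\frac1{|I|}\sum_{a\in I}\langle a-\mu_I,u\rangle^2\le\sigma^2\quad\text{for all unit }u,\qquad \langle p-\mu_I,v\rangle\ge\Delta\sigma\quad\text{for all }p\in O.$$

The next definition is a version of color refinement with bounded body order, as studied in [12].

**Definition 2.** *Let $k\ge 2$, and suppose that each point $x$ carries a label $\ell(x)$. The $k$-profile of $p$ is the multiset of the records*

$$\Big((\|x_i-x_j\|)_{0\le i<j<k},\ (\ell(x_i))_{0\le i<k}\Big),\qquad x_0=p,\quad(x_1,\dots,x_{k-1})\in\mathbb S^{k-1}.$$

*A round replaces every label by a function of the point's $k$-profile. This function is arbitrary and may change between rounds, but it is the same for all points. A factor of order $k$ starts from equal labels, performs finitely many rounds, and ends with real labels, which are the scores.*

Tuples may repeat points, so order $k$ includes all lower orders. A profile contains the point's own label and determines the multiset of all labels. Averages and quantiles of labels are therefore available to every point.

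The factors kNN and kNNW have order 2 and use one round. LOF has order 2 and uses three rounds. L1D, MOA1, MOA2, VOA, ABOF and approxABOF have order 3 and use one round. Here a neighborhood includes all points tied at its boundary. Ensembles of these factors also have order 3, as do procedures that repeatedly discard the points below a score threshold and score the rest again.

## 3 L1-Depth and VOA on Two Simplices

We begin with a simple example of masking, in which the outliers form a cluster slightly tighter than the inliers.

**Proposition 3.** *Let $o\ge3$, $N\ge4o$, $n=N+o$ and $d=n+1$. There is an $(o/n,\sqrt d/2)$-instance $\mathbb S\subset\mathbb R^d$ of size $n$ with the following properties.*

1. *L1D, MOA1, MOA2 and VOA all have AUC $0$ on $\mathbb S$.*
2. *There is an $((o-1)/n,\sqrt d/2)$-instance $\mathbb S'\subset\mathbb R^d$ of size $n$ such that the matrix $(\Theta_{apb})_{a,b}$ at any outlier of $\mathbb S$ equals, after reindexing, the matrix at any inlier of $\mathbb S'$.*

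*Proof.* Take an orthonormal basis $w,e_1,\dots,e_N,f_1,\dots,f_o$. Let the inliers be the $e_i$ and the outliers be the points $(w+f_j)/\sqrt2$. With $\sigma^2=1/N$ and $v=w$, the separation is $\sqrt{N/2}\ge\sqrt d/2$.

Two outliers are at distance $1$, and all other pairs are at distance $\sqrt2$. So every triangle is equilateral unless it has exactly two outliers. In that case its angles are $\pi/3+\varphi$ at each outlier and $\pi/3-2\varphi$ at the inlier, where $\cos(\pi/3+\varphi)=1/(2\sqrt2)$ and $\varphi>0$. The fractions of angles different from $\pi/3$ at an outlier and at an inlier are, respectively,

$$\alpha=\frac{2N(o-1)}{(n-1)(n-2)},\qquad\beta=\frac{o(o-1)}{(n-1)(n-2)}.$$

Hence MOA1 and MOA2 are larger at the outliers, and so is L1D by (1). Since $8\beta\le\alpha\le2/5$, we have $\alpha(1-\alpha)\varphi^2>4\beta(1-\beta)\varphi^2$. Thus VOA is also larger at the outliers.

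For $\mathbb S'$, take the inliers $e_1,\dots,e_N,f_o$ and the outliers $w+\sqrt2f_j$ for $j<o$. The separation is $\sqrt{N+1}\ge\sqrt d/2$. Two inliers are at distance $\sqrt2$, and all other pairs are at distance $2$. An inlier of $\mathbb S'$ therefore sees two groups, of sizes $N$ and $o-1$, with cosine $1/2$ inside each group and $1/(2\sqrt2)$ between the groups. An outlier of $\mathbb S$ sees exactly the same. □

**Discussion:** SamDepth is a decreasing function of the average sampled cosine. On $\mathbb S$, this average is at most $1/2$ at outliers and at least $1/2$ at inliers. So SamDepth never ranks an outlier strictly before an inlier, whatever the sample size.

Part 2 applies to any rule, randomized or not, that flags a point from its own matrix of angles alone and ignores the indexing. The detection rate of such a rule on $\mathbb S$ equals its false alarm rate on $\mathbb S'$. Rules that use distances or compare different points can escape this argument, and we turn to them next.

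## 4 A Lower Bound for All Factors of Order $k$

**Theorem 4.** *Let $k\ge2$ and $r\ge1$ be integers, let $\eta=1/(2^r+1)$, and suppose that $\eta d\ge\max\{4^k,1/\eta\}$. There is an $(\eta,\Delta_k/(14k))$-instance $\mathbb S\subset\{0,1\}^d$ on which every factor of order $k$ is constant, and so has AUC $1/2$.*

The points will be the rows of the adjacency matrices of two graphs. The larger graph is a good expander, which keeps the inlier variance small. The smaller graph has the same local structure, but its rows crowd into few coordinates.

We use Cayley graphs built from BCH codes, following Alon and Roichman [2] and Alon's construction of triangle-free pseudorandom graphs [1]. The idea that local computations cannot distinguish a graph from its covers is due to Angluin [5].

### 4.1 The Data Set

Let $s$ be the largest integer with $2^{ks}\le\eta d$, and put $q=2^s$. Then

$$q\ge4,\qquad q^k\le\eta d<(2q)^k.\tag{2}$$

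Also $2^r<1/\eta\le\eta d<2^{2ks}$, so $r<2ks$.

Let $F$ be the field with $q$ elements and $F^*=F\setminus\{0\}$. Fix a basis of $F$ over $\mathbb F_2$, and regard

$$g(x)=(x,x^3,x^5,\dots,x^{6k-1})\in F^{3k}$$

as a string of $3ks$ bits, written one field element after another. Let $g_O(x)\in V_O=\mathbb F_2^{ks}$ be its first $ks$ bits, and let $g_I(x)\in V_I=\mathbb F_2^{ks+r}$ be its first $ks+r$ bits. The symbol $\star$ stands for either $I$ or $O$.

We need Weil's bound [15, Theorem 5.38]. If $f\in F[x]$ has odd degree $D$ and $\mathrm{Tr}:F\to\mathbb F_2$ is the trace, then

$$\Big|\sum_{x\in F}(-1)^{\mathrm{Tr}f(x)}\Big|\le(D-1)\sqrt q.$$

The following two properties are standard for BCH codes.

**Lemma 5.**

*(a) For $x_1,\dots,x_t\in F^*$ with $t\le2k$, we have $\sum_ig_\star(x_i)=0$ if and only if every element of $F^*$ occurs an even number of times among the $x_i$.*

*(b) Every nonzero linear map $\psi:V_I\to\mathbb F_2$ satisfies $\big|\sum_{x\in F^*}(-1)^{\psi(g_I(x))}\big|\le6k\sqrt q$.*

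*Proof.* (a) Let $A$ be the set of elements that occur an odd number of times. If $A$ is empty, the sum vanishes.

Conversely, suppose that the sum vanishes. Its first $ks$ bits give $\sum_{x\in A}x^j=0$ for all odd $j<2k$. Repeated squaring extends this to all $1\le j\le2k$. If $A$ were nonempty, this would contradict the invertibility of the Vandermonde matrix $(x^j)_{1\le j\le|A|,\,x\in A}$.

(b) Every linear map $F^{3k}\to\mathbb F_2$ has the form $y\mapsto\mathrm{Tr}\sum_jc_jy_j$. Hence $\psi(g_I(x))=\mathrm{Tr}f(x)$ for a nonzero polynomial $f$ whose exponents are all odd and at most $6k-1$. Weil's bound, with the term $x=0$ removed, gives $(6k-2)\sqrt q+1\le6k\sqrt q$. □

Let $V$ be the disjoint union of the two *parts* $V_I$ and $V_O$. For $u\in V_\star$, let $b_u\in\{0,1\}^V$ be the indicator vector of

$$\{u+g_\star(x):x\in F^*\}\subseteq V_\star.$$

The inliers are the $b_u$ with $u\in V_I$, and the outliers are the $b_u$ with $u\in V_O$.

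By Lemma 5(a), each $b_u$ has exactly $m=q-1\ge3$ ones. Points from different parts are orthogonal. For $u,u'\in V_\star$,

$$\langle b_u,b_{u'}\rangle=\#\{(x,y)\in F^*\times F^*:\ u+u'=g_\star(x)+g_\star(y)\}.\tag{3}$$

If $u\ne u'$, Lemma 5(a) with $t=4$ shows that this number is $0$ or $2$. So the points are distinct.

There are $n=(2^r+1)q^k=q^k/\eta$ points, and a fraction $\eta$ of them are outliers. By (2) we have $n\le d$, so we can pad the vectors with zeros to dimension $d$.

### 4.2 The Outliers Are Far from the Inliers

**Lemma 6.** *The data set is an $(\eta,\Delta_k/(14k))$-instance.*

*Proof.* Let $N=|V_I|$, and let $B$ be the symmetric $N\times N$ matrix whose rows are the inliers, restricted to the coordinates $V_I$. On these coordinates the inlier covariance is

$$\frac1NB^2-\frac{m^2}{N^2}\mathbf 1\mathbf 1^\top,$$

and it is zero elsewhere.

The vectors $((-1)^{\psi(u)})_{u\in V_I}$, for linear $\psi:V_I\to\mathbb F_2$, form an orthogonal eigenbasis of $B$. The corresponding eigenvalues are $\sum_{x\in F^*}(-1)^{\psi(g_I(x))}$. The covariance vanishes on $\mathbf 1$, which corresponds to $\psi=0$. By Lemma 5(b), its other eigenvalues are at most $\sigma^2:=36k^2q/N$.

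Let $v$ be the indicator vector of the coordinates $V_O$, scaled to unit length. Every inlier is orthogonal to $v$, and every outlier has inner product $m/\sqrt{|V_O|}$ with it. We have $N/|V_O|=2^r\ge2/(3\eta)$ and $m\ge3q/4$. Together with (2), this gives the separation

$$\frac{m\,2^{r/2}}{6k\sqrt q}\ \ge\ \frac{\sqrt q}{8k}\sqrt{\frac2{3\eta}}\ \ge\ \frac{\Delta_k}{8\sqrt3\,k}\ \ge\ \frac{\Delta_k}{14k}.\qquad\square$$

### 4.3 All Points Look the Same

**Lemma 7.** *If all labels are equal, then all points have the same $k$-profile.*

*Proof.* All points have the same norm, so inner products determine distances. For $u_0\in V$, consider the multiset of arrays $(\langle b_{u_i},b_{u_j}\rangle)_{i<j}$ as $(u_1,\dots,u_{k-1})$ ranges over $V^{k-1}$. We must show that it does not depend on $u_0$.

By polynomial interpolation, two finite multisets of real arrays are equal if every monomial has the same sum over both. So fix integers $\nu_{ij}\ge0$ and consider

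$$W(u_0)=\sum_{u_1,\dots,u_{k-1}\in V}\ \prod_{i<j}\langle b_{u_i},b_{u_j}\rangle^{\nu_{ij}}.$$

Let $H$ be the multigraph on $\{0,\dots,k-1\}$ with $\nu_{ij}$ edges between $i$ and $j$, and let $c$ be its number of connected components. A *decoration* assigns a pair $(x_e,y_e)\in F^*\times F^*$ to each edge $e$. A tuple $(u_0,\dots,u_{k-1})$ *fits* the decoration if, for each edge $e$ with ends $i$ and $j$, the elements $u_i,u_j$ lie in the same part $V_\star$ and

$$u_i+u_j=g_\star(x_e)+g_\star(y_e).$$

By (3), $W(u_0)$ counts the pairs formed by a decoration and a fitting tuple that starts at $u_0$.

Call a decoration *even* if, on every cycle of $H$, each element of $F^*$ occurs an even number of times among the $x_e$ and $y_e$. Two parallel edges count as a cycle. A cycle has at most $k$ edges, so it carries at most $2k$ field elements. By Lemma 5(a), the sum of $g_\star(x_e)+g_\star(y_e)$ around the cycle vanishes exactly when this parity condition holds. This criterion is the same in both parts.

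It follows that no tuple fits a decoration that is not even. For an even decoration, choose a spanning forest of $H$ with a root in each component, taking $0$ as one of the roots. Each root other than $0$ can be placed anywhere in $V$. The forest edges then determine all remaining $u_i$. Every other edge closes a cycle, so its equation holds automatically. Hence

$$W(u_0)=n^{c-1}\cdot\#\{\text{even decorations of }H\},$$

which does not depend on $u_0$. □

*Proof of Theorem 4.* Lemma 6 gives the separation. By Lemma 7, a round that starts with equal labels ends with equal labels. By induction, all final scores are equal. □

**Discussion:** The failure is not caused by a small sample. Replace $\mathbb S$ by its Cartesian product with a regular polygon of radius $\sigma$ in two new coordinates. Squared distances add and all polygon vertices are equivalent, so all profiles remain equal. The values of $\eta$, $\sigma$ and the separation are unchanged. Thus $n$ can be arbitrarily large in dimension $d+2$.

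The theorem also limits robust mean estimation. On $\mathbb S$, any weighted mean whose weights are a factor of order $k$ equals $\mu_{\mathbb S}$. Its distance from $\mu_I$ is at least

$$\frac{\sigma\sqrt\eta\,(\eta d)^{1/(2k)}}{14k}.$$

For small $\eta$, spectral filters achieve $O(\sigma\sqrt\eta)$ [10]. They are not subject to the theorem, because eigenvector computations and random starting vectors fall outside Definition 2.

## 5 A Trimming Algorithm That Attains the Bound

For nonempty $T\subseteq\mathbb S$ and a positive semidefinite matrix $M$, write

$$\Sigma_T=\frac1n\sum_{a\in T}(a-\mu_T)(a-\mu_T)^\top,\qquad\|x\|_M^2=x^\top Mx.$$

The normalization by $n$ ensures that $\Sigma_{T'}\preceq\Sigma_T$ whenever $T'\subseteq T$.

The intuition is as follows, with $\sigma=1$. A quadratic form $p^\top\Sigma^{k-1}p$ is a sum over closed walks on $k$ points, so it has order $k$. It should be about $d$ at inliers and at least about $\Delta^2(\eta\Delta^2)^{k-1}$ at outliers. These values meet at $\Delta=\Delta_k$. However, extreme outliers can inflate the inliers' scores and mask the other outliers. We prevent this by trimming with one power at a time.

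Powers of the covariance matrix are established scores in robust estimation [9,11]. Our inner loop adapts the concentration step of Rousseeuw and Van Driessen [21].

Fix a parameter $\gamma$ and put $h=\lceil(1-2\gamma)n\rceil$. For $f:\mathbb S\to\mathbb R$, let $\mathrm{low}(f)$ be the set of points at which $f$ is at most its $h$-th smallest value.

---

**Algorithm 1.** PowerTrim$(k,\gamma)$

**Input:** A data set $\mathbb S\subset\mathbb R^d$ of size $n$
**Output:** A score in $\{0,1\}$ for each point

1. Let $\rho(p)$ be the $\lceil n/2\rceil$-th smallest of the distances $\|p-a\|$, $a\in\mathbb S$. Set $T_1=\mathrm{low}(\rho)$.
2. For $j=2,\dots,k$:
   - Set $M_j=\Sigma_{T_{j-1}}^{\,j-1}$ and $K=T_1$.
   - Repeat $\lceil\log_2(3\sqrt d)\rceil+1$ times: replace $K$ by $\mathrm{low}(p\mapsto\|p-\mu_K\|_{M_j})$.
   - Set $T_j=T_{j-1}\cap K$.
3. Give score $1$ to the points of $T_k$ and score $0$ to the others.

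---

**Theoretical Analysis:** The algorithm does not need to know $\sigma$, $\Delta$ or $v$.

**Theorem 8.** *Let $k\ge2$ and $0<\gamma\le1/(10k)$. PowerTrim is a factor of order $k$ with $O(k\log(2d))$ rounds. Consider any $(\eta,\Delta)$-instance with $\eta\le\gamma$ and $\Delta\ge11\Delta_k/\gamma$. PowerTrim discards at most $2k\gamma n$ points and keeps at most a fraction $\gamma$ of the outliers. Its AUC is at least $1-2k\gamma$.*

For the analysis, we translate and scale the instance so that $\mu_I=0$ and $\sigma=1$. Let $M_1$ be the identity matrix, and put $R_j^2=\mathrm{tr}(M_j)/\gamma$.

**Lemma 9.** *Under the assumptions of Theorem 8, every $p\in T_j$ satisfies $\|p\|_{M_j}\le7R_j$, for $1\le j\le k$.*

*Proof.* Write $M=M_j$ and $R=R_j$, and let $G=\{a\in I:\|a\|_M\le R\}$. The mean of $\|a\|_M^2$ over $I$ is at most $\mathrm{tr}(M)$. Markov's inequality gives

$$|G|\ge(1-\gamma)(1-\eta)n\ge(1-2\gamma)n,$$

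so $|G|\ge h$.

Let $j=1$. Since $|G|\ge n/2$, we have $\rho\le2R$ on $G$. Since $|G|\ge h$, we also have $\rho\le2R$ on $T_1$. The ball of radius $2R$ around any $p\in T_1$ therefore contains at least $n/2$ data points, so it meets $G$. Hence $\|p\|\le3R=3\sqrt{d/\gamma}$.

Let $j\ge2$, and follow the quantity $z=\|\mu_K\|_M$ through the inner loop. Initially $K=T_1$, so

$$z\le\sqrt{\mathrm{tr}(M)}\cdot3\sqrt{d/\gamma}=3\sqrt d\,R.$$

All points of $G$ are within $M$-distance $z+R$ of $\mu_K$, so the threshold in the next repetition is at most $z+R$. Every point $p$ of the new set then satisfies $\|p\|_M\le2z+R$.

At most a fraction $2\gamma/(1-2\gamma)\le1/4$ of the new set lies outside $G$. The new value of $z$ is therefore at most $R+z/2$. After $\lceil\log_2(3\sqrt d)\rceil$ repetitions we have $z\le3R$. The last repetition keeps only points with $\|p\|_M\le7R$. □

*Proof of Theorem 8.* We bound the radii $R_j$, deduce the accuracy, and then check the order.

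*The radii.* For a positive semidefinite $B$ and a unit vector $u$, Jensen's inequality gives

$$u^\top B^{j-1}u\ge(u^\top Bu)^{j-1}.\tag{4}$$

Applying (4) to the eigenvectors of a matrix $0\preceq A\preceq B$ yields $\mathrm{tr}(A^j)\le\mathrm{tr}(B^{j-1}A)$, as in [11, Lemma 7]. With Lemma 9, for $1\le j<k$ we obtain

$$\mathrm{tr}(M_{j+1})=\mathrm{tr}(\Sigma_{T_j}^{\,j})\le\mathrm{tr}(M_j\Sigma_{T_j})\le\frac1n\sum_{p\in T_j}\|p\|_{M_j}^2\le49R_j^2.$$

For $j=1$ the first inequality is an equality. Since $R_1^2=d/\gamma$, it follows that

$$49R_k^2\le(49/\gamma)^kd.\tag{5}$$

*The accuracy.* Each of the $k$ stages discards at most $2\gamma n$ points. Suppose that $T_k$ contains $\alpha n$ inliers and $\beta n$ outliers. Then $\alpha\ge1-2k\gamma-\eta\ge3/4$.

Assume for a contradiction that $\beta>\gamma\eta$, and let $\delta=\mu_{T_k\cap O}-\mu_{T_k\cap I}$. The variance bound gives $\langle\mu_{T_k\cap I},v\rangle^2\le1/\alpha<4$, so $\|\delta\|\ge\Delta-2>0$. The scatter between the two groups gives

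$$\Sigma_{T_{k-1}}\succeq\Sigma_{T_k}\succeq\frac{\alpha\beta}{\alpha+\beta}\,\delta\delta^\top\succeq\frac{\gamma\eta}2\,\delta\delta^\top.$$

Lemma 9 gives $\|\delta\|_{M_k}\le14R_k$. Combining these facts with (4) and (5),

$$\|\delta\|^2\Big(\frac{\gamma\eta}2\|\delta\|^2\Big)^{k-1}\le\|\delta\|_{M_k}^2\le4\Big(\frac{49}\gamma\Big)^kd.$$

Since $\Delta_k^{2k}=d/\eta^{k-1}$, this becomes

$$\|\delta\|^{2k}\le2\gamma\cdot98^k\,(\Delta_k/\gamma)^{2k}.$$

Thus $\|\delta\|<10\Delta_k/\gamma$. As $\Delta_k\ge1$, we get $\Delta<10\Delta_k/\gamma+2\le11\Delta_k/\gamma$, a contradiction.

So at most a fraction $\gamma$ of the outliers is kept. At most a fraction $2k\gamma/(1-\eta)\le3k\gamma$ of the inliers is discarded. For a binary score, the AUC is one minus the average of these two error rates, so it is at least $1-2k\gamma$.

*The order.* Labels can store membership in the current sets, and $\mathrm{low}(f)$ can be formed in one round once $f$ is a label. Step 1 has order 2.

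Consider stage $j$, and put $T=T_{j-1}$. Let $\omega(x)$ be the mean of $\|x-a\|^2$ over $a\in T$. Then

$$\lambda(x):=\|x-\mu_T\|^2=\omega(x)-\frac1{2|T|}\sum_{a\in T}\omega(a)$$

is obtained in two rounds of order 2. The centered inner product

$$\kappa(x,y):=\langle x-\mu_T,y-\mu_T\rangle=\tfrac12\big(\lambda(x)+\lambda(y)-\|x-y\|^2\big)$$

can now be read from any record that contains $x$ and $y$. For every vector $y$,

$$(p-\mu_T)^\top M_j(y-\mu_T)=\frac1{n^{j-1}}\sum_{a_1,\dots,a_{j-1}\in T}\kappa(p,a_1)\kappa(a_1,a_2)\cdots\kappa(a_{j-1},y).\tag{6}$$

For $y=p$, each term involves at most $j\le k$ points. For $y=\mu_K$, the last factor is the mean of $\kappa(a_{j-1},b)$ over $b\in K$. One round of order 2 stores this mean in the label of $a_{j-1}$, and each term again involves at most $j$ points.

Up to a constant independent of $p$, the value $\|p-\mu_K\|_{M_j}^2$ equals (6) at $y=p$ minus twice (6) at $y=\mu_K$. Each repetition therefore takes $O(1)$ rounds of order at most $k$. □

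**Parameter Setting and Running Time:** Taking $\gamma=1/(20k)$ gives AUC at least $0.9$ for $\eta\le1/(20k)$ and $\Delta\ge220k\Delta_k$. When the conditions of Theorem 4 also hold, the two bounds differ by a factor depending only on $k$. They then match in both $d$ and $\eta$.

An implementation need not enumerate tuples. Multiplying a vector by $\Sigma_T$ takes $O(dn)$ operations, and the vectors $M_jp$ are computed once per stage. For fixed $k$, the total is $O(dn^2+dn\log d)$ arithmetic operations, essentially the cost of exact L1D. For $k=3$, the last score is $\|\Sigma_{T_2}(p-\mu_K)\|$. Like $1-L1D(p)$, it is the norm of a single sum over the data.

## 6 Conclusions

We have determined how much accuracy triple-based outlier factors can offer when the inliers are assumed only to have bounded covariance. For a small fixed outlier fraction, L1D and VOA can fail at separation of order $\sqrt d$. The best pair-based factors have threshold $\Theta(d^{1/4})$, and the best triple-based factors have threshold $\Theta(d^{1/6})$. Triangles thus give a polynomial advantage over distances, but no factor of fixed order removes the dependence on the dimension.

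Two questions remain open. PowerTrim uses side lengths and logarithmically many rounds, and we do not know the exact threshold for rankings computed in one round from angles alone. Our hard instances also rely on exact ties, and their inliers are not uniformly sub-Gaussian. Stronger assumptions on the inliers may lead to smaller thresholds.
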